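# A Short Proof of the Asymptotic Optimality of Sequentially Normalized Least Squares in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rissanen, Roos and Myllymäki showed that their sequentially normalized least squares (SNLS) criterion has the asymptotic form of BIC. We give a short, self-contained proof under their assumptions: a correctly specified linear model with i.i.d. normal errors, and regressors that are either non-random, with a non-singular limiting second moment matrix, or the lagged values of a stable stationary autoregressive (AR) process. One argument gives the almost sure expansion in both cases. It applies the convergence of positive martingales to plug-in predictors whose variance depends on a free exponent, and then lets the exponent be arbitrarily large of either sign. For non-random regressors we obtain the expansion in the mean for all parameter values, rather than almost all. One almost sure formula of the original paper is false as printed, and we prove it in corrected form.

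**Key words:** linear regression, time series, model selection, predictive least squares, likelihood ratio martingale

## 1 Introduction

The subject of this note is the regression model

$$y_t=\beta'x_t+\epsilon_t, \tag{1}$$

where $\beta\in\mathbb R^k$ and the errors are i.i.d. normal with mean zero and variance $\sigma^2>0$. The regressors $x_t$ are non-random in Section 3 and equal to $(y_{t-1},\dots,y_{t-k})'$ in Section 4. Put $A_t=\sum_{i\le t}x_ix_i'$, and let $m$ be the first $t$ for which $A_t$ is invertible. For $t\ge m$, let $b_t$ be the least squares estimate from the first $t$ observations. We write $N=n-m$, and assume throughout that

$$A_n/n\to\Sigma\quad\text{a.s., with }\Sigma\text{ non-singular.} \tag{2}$$

Three sums of squares arise, according to which estimate is used to fit $y_t$.

The first is formed from the prediction errors $e_t=y_t-b_{t-1}'x_t$. This sum, $\sum_{t=m+1}^n e_t^2$, is the *predictive least squares* (PLS) criterion [8], [13].

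The second is the residual sum of squares $R_n=\sum_{t=1}^n(y_t-b_n'x_t)^2=n\hat\sigma_n^2$, on which BIC [10] is based.

The third is formed from $\hat e_t=y_t-b_t'x_t$:

$$T_n=\sum_{t=m+1}^n\hat e_t^2=N\hat\tau_n .$$

Rissanen, Roos and Myllymäki [9] turned $T_n$ into a density, whose negative logarithm is the SNLS criterion. Their main result, Theorems 3 and 4 of [9], is that this density is asymptotically optimal, with the penalty $\frac{k+1}{2}\ln n$. For fixed regressors they use the lower bound of universal coding [7], and a martingale argument with Kronecker's lemma. For AR models they start from Wei's expansion of PLS [13], and remove a remainder by a Gaussian tail estimate and the Borel–Cantelli lemma.

We prove both theorems, under the same numbers, with one necessary correction. Equation (26) of [9] has $\sigma^2$ where $\hat\sigma_n^2$ is needed, and as printed it fails with probability one (Proposition 5). No result of [7], [9] or [13] is used. Our tools are the convergence of positive martingales, the strong law of large numbers, Jensen's inequality and Stirling's formula. The ergodic theorem serves only to check (2) for AR models.

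The idea is that the three sums are, up to an initial term, the values at $\lambda=0,1,2$ of one function $S_n(\lambda)$, which is asymptotically affine in $\lambda$. Every real $\lambda$ also defines a probability density, and no density predicts much better than the true one. This bounds $S_n(\lambda)$ from below by a line. An affine function that stays above a line must be parallel to it, and the slope is all we need.

Several ingredients are known. The recursions in Section 2 are classical [1], [4], [6]. Likelihood ratio martingales go back to Ville [11]; see [2] for a recent use in regression. The density with $\lambda=1$ is the Bayesian predictive density for a flat prior, whose ridge version is analyzed in [14]. The density with $\lambda=2$ is the fixed-variance model of [9], and widened plug-in densities are also studied in [3]. The case $\lambda=0$ of Theorem 1 is due to Wei [12], [13], who allows martingale difference errors. The step I have not seen elsewhere is to determine the slope by letting $\lambda$ range over all integers.

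Määttä, Schmidt and Roos [5] give a simplified formula for SNLS in linear regression, an asymptotic form without normality, and consistency theorems for subset selection. I have not had access to their proofs. The argument below needs normal errors, so it does not replace their results.

## 2 Sequentially normalized least squares

For $t>m$ put $g_t=1+x_t'A_{t-1}^{-1}x_t\ge1$. In the notation of [9], $g_t=1+c_t=1/(1-d_t)$. We need three identities:

$$g_t=\frac{\det A_t}{\det A_{t-1}},\qquad \hat e_t=\frac{e_t}{g_t},\qquad R_t=R_{t-1}+\frac{e_t^2}{g_t}. \tag{3}$$

The first is the formula for the determinant of a rank-one update. For the others, the sum of the first $t$ squared residuals at the parameter $b_{t-1}+h$ is

$$R_{t-1}+h'A_{t-1}h+(e_t-h'x_t)^2 .$$

Its gradient vanishes at $h=A_{t-1}^{-1}x_te_t/g_t$, and substitution gives both identities.

Let $L_n=\sum_{t=m+1}^n\ln g_t=\ln(\det A_n/\det A_m)$. By (2), $\det A_n\sim n^k\det\Sigma$, so

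$$g_t\to1,\qquad L_n=k\ln n+O(1)\quad\text{a.s.} \tag{4}$$

We next recall the criterion. For $j=t-m\ge2$, the SNLS density of $y_t$ given the past is proportional to $T_t^{-j/2}=(T_{t-1}+e_t^2/g_t^2)^{-j/2}$. Student's integral gives the normalized density

$$\frac{\Gamma(j/2)}{\sqrt\pi\,\Gamma((j-1)/2)\,g_t}\;\frac{T_{t-1}^{(j-1)/2}}{T_t^{j/2}} .$$

The criterion is the negative logarithm of the product of these densities over $t=m+2,\dots,n$. The product telescopes, and $T_{m+1}^{1/2}=|e_{m+1}|/g_{m+1}$. Hence

$$\begin{aligned}
\mathrm{SNLS}(n,k)&=\frac N2\ln(\pi T_n)-\ln\Gamma(N/2)+L_n-\ln|e_{m+1}|\\
&=\frac N2\ln(2\pi e\hat\tau_n)+L_n+\frac12\ln n-\ln|e_{m+1}|+O(1),
\end{aligned} \tag{5}$$

where the $O(1)$ term comes from Stirling's formula and depends only on $n$ and $m$. This is the final form of Eq. (15) in [9]. (In the displays leading to that form, $\hat\tau_t$ is to be read as the sum $T_t$.)

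Both kinds of regressors will be covered by the following condition.

**(G)** *The index $m$ is a.s. constant. For $t>m$, the conditional law of $y_t$ given $\mathcal F_{t-1}=\sigma(x_1,\dots,x_t,y_1,\dots,y_{t-1})$ is normal with mean $\beta'x_t$ and variance $\sigma^2$.*

Under (G) the errors $\epsilon_t=y_t-\beta'x_t$, $t>m$, are i.i.d., and $e_{m+1}\neq0$ a.s. For real $\lambda$ define

$$S_n(\lambda)=\sum_{t=m+1}^n g_t^{-\lambda}e_t^2 .$$

Then $S_n(0)$ is PLS, and (3) gives $S_n(1)=R_n-R_m$ and $S_n(2)=T_n$.

**Theorem 1.** *Assume (G) and (2). Then, almost surely, $\hat\sigma_n^2\to\sigma^2$ and, for each real $\lambda$,*

$$S_n(\lambda)=n\hat\sigma_n^2+(1-\lambda)\,k\sigma^2\ln n+o(\ln n). \tag{6}$$

**Proof.** Let $\phi(\cdot\,;v)$ be the normal density with mean zero and variance $v$, and put

$$M_n(\lambda)=\prod_{t=m+1}^n\frac{\phi(y_t-b_{t-1}'x_t;\ \sigma^2g_t^{\lambda})}{\phi(y_t-\beta'x_t;\ \sigma^2)} .$$

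Given $\mathcal F_{t-1}$, the numerator of the $t$th factor is a density in $y_t$, and the denominator is the true density of $y_t$. So $M_n(\lambda)$ is a positive martingale, and it converges a.s. to a finite limit. Fix an outcome for which this holds for every integer $\lambda$, for which (4) holds, and for which $Q_n=\sum_{t=m+1}^n\epsilon_t^2$ satisfies $Q_n/n\to\sigma^2$. The rest of the proof is deterministic.

For integer $\lambda$, the quantity $2\sigma^2\ln M_n(\lambda)=Q_n-S_n(\lambda)-\lambda\sigma^2L_n$ is bounded above. Also, least squares fits at least as well as $\beta$ does. Thus

$$Q_n\le S_n(\lambda)+\lambda\sigma^2L_n+O(1),\qquad S_n(1)\le R_n\le Q_n+O(1). \tag{7}$$

Taking $\lambda=1$ gives $R_n=Q_n+O(\ln n)$, so $\hat\sigma_n^2\to\sigma^2$. Eliminating $Q_n$ from (7) gives, for every integer $\lambda$,

$$S_n(1)-S_n(\lambda)\le\lambda\sigma^2L_n+O(1). \tag{8}$$

Since $g_t\to1$, we have $1-g_t^{1-\lambda}=(\lambda-1+o(1))\ln g_t$ for each real $\lambda$. Multiply by $e_t^2/g_t$ and sum. With $W_n=\sum_{t=m+1}^n(e_t^2/g_t)\ln g_t$, a sum of non-negative terms, we get

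$$S_n(1)-S_n(\lambda)=(\lambda-1)W_n+o(W_n+L_n), \tag{9}$$

because any fixed number of initial terms contributes $o(L_n)$.

Put $r_n=W_n/(\sigma^2L_n)\ge0$. By (8) and (9),

$$(\lambda-1)\,r_n\le\lambda+o(1+r_n)\qquad\text{for every integer }\lambda .$$

The choice $\lambda=2$ shows that $r_n$ is bounded. Any limit point $r$ of $r_n$ therefore satisfies $\lambda(r-1)\le r$ for all integers $\lambda$, positive and negative. This forces $r=1$. Hence $W_n\sim\sigma^2L_n\sim k\sigma^2\ln n$, and (9) with $S_n(1)=n\hat\sigma_n^2-R_m$ is (6). □

The case $\lambda=2$ gives the large sample behavior of the criterion.

**Theorem 2.** *Assume (G) and (2). Then, almost surely,*

$$\ln\hat\tau_n=\ln\hat\sigma_n^2-\frac{k\ln n}{n-m}\,(1+o(1)), \tag{10}$$

$$\mathrm{SNLS}(n,k)=\frac{n-m}{2}\ln(2\pi e\hat\sigma_n^2)+\frac{k+1}{2}\ln n+o(\ln n). \tag{11}$$

**Proof.** Divide (6), with $\lambda=2$, by $N\hat\sigma_n^2$. Since $\hat\sigma_n^2\to\sigma^2$ and $n/N=1+O(1/n)$,

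$$\frac{\hat\tau_n}{\hat\sigma_n^2}=1-\frac{k\ln n}{N}(1+o(1)).$$

Taking logarithms gives (10). Substituting (10) and (4) in (5) gives (11). □

## 3 Fixed regression matrix

**Theorem 3.** *Let the regressors be non-random and satisfy (2), and let the data follow (1). Then for every $\beta$ and every $\sigma>0$,*

$$\mathbb E\,\mathrm{SNLS}(n,k)=\frac{n-m}{2}\ln(2\pi e\sigma^2)+\frac{k+1}{2}\ln n+o(\ln n), \tag{12}$$

*and (10) and (11) hold almost surely.*

The right side of (12) is the lower bound of [7] on the mean logarithmic prediction error, which is why SNLS is called optimal. In [9] that bound also supplies one half of (12), and this restricts the conclusion to almost all parameters. Here both halves come from elementary bounds on the logarithm.

**Proof.** Condition (G) holds, so Theorem 2 gives (10) and (11).

For (12) we use the recursive residuals $w_t=e_t/\sqrt{g_t}$, which are i.i.d. $N(0,\sigma^2)$ [1]. To see this, write

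$$e_t=\epsilon_t-x_t'A_{t-1}^{-1}\sum_{i<t}x_i\epsilon_i .$$

These variables are jointly normal with mean zero and variances $\sigma^2g_t$, and for $m<s<t$,

$$\sigma^{-2}\,\mathbb E\,e_se_t=-x_s'A_{t-1}^{-1}x_t+x_s'A_{s-1}^{-1}A_{s-1}A_{t-1}^{-1}x_t=0 .$$

Let all sums now run over $t=m+1,\dots,n$, with $N>2$. Put $Y=\sum w_t^2/(N\sigma^2)$ and $U_t=w_t^2/\sum w_s^2$. Then

$$\ln(\hat\tau_n/\sigma^2)=\ln Y+\ln\sum U_t/g_t .$$

Since $NY$ is chi-squared with $N$ degrees of freedom, $\mathbb EY=1$ and $\mathbb EY^{-1}=N/(N-2)$. The bounds $1-1/z\le\ln z\le z-1$ give $\mathbb E\ln Y=O(1/N)$.

The weights $U_t$ sum to one, so Jensen's inequality and $\ln z\le z-1$ give

$$-\sum U_t\ln g_t\ \le\ \ln\sum U_t/g_t\ \le\ -\sum U_t(1-1/g_t).$$

By symmetry $\mathbb EU_t=1/N$. Moreover $1-1/g_t=(1+o(1))\ln g_t$, so by (4) both bounds have mean $-(1+o(1))L_n/N$. Therefore

$$N\,\mathbb E\ln\hat\tau_n=N\ln\sigma^2-k\ln n+o(\ln n).$$

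Now take the mean in (5), where $\ln|e_{m+1}|$ is integrable because $e_{m+1}$ is a non-degenerate normal variable. This gives (12). □

Equation (26) of [9] asserts (11) with $\sigma^2$ in place of $\hat\sigma_n^2$. Its derivation multiplies an $o(1)$ error in $\ln\hat\tau_n$ by $N/2$, which yields only $o(n)$. The next statement identifies the missing term. It is not needed for Theorems 1–4.

**Proposition 5.** *Under the assumptions of Theorem 3, put $Z_n=\sum_{t=1}^n(\epsilon_t^2/\sigma^2-1)$. Then, almost surely,*

$$\mathrm{SNLS}(n,k)=\frac{n-m}{2}\ln(2\pi e\sigma^2)+\frac{Z_n}{2}+\frac{k+1}{2}\ln n+o(\ln n). \tag{13}$$

*With probability one, the formula is false if $Z_n/2$ is omitted.*

**Proof.** With $u_n=\sum_{t\le n}x_t\epsilon_t$ we have $R_n=\sum_{t\le n}\epsilon_t^2-u_n'A_n^{-1}u_n$. Each coordinate of the process $(u_n)$ has the law of a Brownian motion observed at non-random times of order $n$. The law of the iterated logarithm and (2) thus give $u_n'A_n^{-1}u_n=O(\ln\ln n)$ a.s. The same law for i.i.d. sums gives

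$$\limsup_{n\to\infty}\frac{|Z_n|}{\sqrt{n\ln\ln n}}=2\quad\text{a.s.}$$

It follows that $N\ln(\hat\sigma_n^2/\sigma^2)=Z_n+O(\ln\ln n)$ a.s., so (11) becomes (13). The last display also shows that, almost surely, $Z_n$ is not $o(\ln n)$. □

Up to $O(1)$, the first two terms in (13) equal $-\sum_{t=m+1}^n\ln\phi(\epsilon_t;\sigma^2)$. So the logarithmic error of SNLS exceeds that of the true density by $\frac{k+1}{2}\ln n+o(\ln n)$ almost surely. Optimality along sample paths holds in this sense.

## 4 AR models

Now let $x_t=(y_{t-1},\dots,y_{t-k})'$, so that

$$y_t=\sum_{i=1}^k\beta(i)\,y_{t-i}+\epsilon_t . \tag{14}$$

The values $y_{1-k},\dots,y_0$ in the first $k$ regressors may either be observed or be replaced by zeros. The theorem holds under both conventions.

**Theorem 4.** *Let $(y_t)$ be a stationary ergodic solution of (14) with i.i.d. $N(0,\sigma^2)$ errors. Suppose that all roots of $1-\sum_{i=1}^k\beta(i)z^i$ lie outside the unit circle, and that the covariance matrix $\Sigma$ of $k$ consecutive values is non-singular. Then (10) and (11) hold almost surely.*

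**Proof.** We check the assumptions of Theorem 2. The ergodic theorem gives (2), which is not affected by changing finitely many regressors. By the root condition, $y_t$ is a function of $\epsilon_t,\epsilon_{t-1},\dots$, so $\epsilon_t$ is independent of the earlier observations. This gives the conditional law in (G) for $t>k$.

It remains to identify $m$. If the initial values are observed, $\det(x_1,\dots,x_k)$ is a polynomial in $y_{1-k},\dots,y_{k-1}$ containing the monomial $y_0^k$. These variables have a joint density, so the determinant is a.s. non-zero and $m=k$. If zeros are used, then $x_1=0$ and $(x_2,\dots,x_{k+1})$ is triangular with $y_1$ on the diagonal, so $m=k+1$ a.s. □
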